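# Unaligned Caches Can Reduce Transmission in Multi-Server Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching uses the memories of users to relieve a network at its busiest times. In a RAID-like system, whole files are kept on $L$ data servers, and $r$ parity servers keep linear combinations of them. The schemes that carry the Maddah-Ali–Niesen (MN) scheme over to this setting use *aligned* caches: a user stores the same positions of all the files that enter one parity. We ask whether alignment is needed, and find that it can be harmful. We consider uncoded placements, long files and a fixed cache fraction, with at least $K$ files on each data server. The loads below are limits as the number $K$ of users grows, in units of the single-server MN rate.

With two data servers and one XOR server, independent random caches achieve the loads $(\frac27,\frac27,\frac57)$. Their sum is $\frac97$, while every aligned placement needs a sum of at least $\frac32$ under any delivery. The same caches attain the optimal peak rate $\frac1{r+1}$ for RAID-4, for RAID-6 with two or three data servers, and for two data servers with any number of MDS parity servers. For every RAID-6 system, some unaligned placement achieves a rate below $\frac49$. Finally, for Reed–Solomon storage and delivery that is linear over the field of the code, the best rate of the MN placement is exactly $\frac{L}{2L+r-1}$. Under such delivery the MN placement is therefore strictly suboptimal for every RAID-6 system with $L\ge2$.

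## I. Introduction

Demand for video is concentrated in a few hours of the day, and caching moves part of this traffic to quieter hours. Maddah-Ali and Niesen [1] showed that caches also allow one coded message to serve several requests. Their system has one server with $N$ files and $K$ users, each caching a fraction $\lambda=M/N$ of the library. Put
$$R_{MN}=\frac{K(1-\lambda)}{1+K\lambda},\qquad R_\infty=\frac{1-\lambda}{\lambda}=\Big(1+\frac1{K\lambda}\Big)R_{MN}.\tag{1}$$
When $K\lambda$ is an integer, the MN scheme has rate $R_{MN}$. For $N\ge K$, no uncoded placement does better [3], [4]. If each user caches an independent random part of each file, the rate is at most $R_\infty$ [2]. So with one server, giving up coordination costs little and gains nothing.

Several multi-server versions have been studied. In [7] every server knows the whole library, and in [8], [9] each file is encoded across the servers. Luo, Aggarwal and Peleato [5] considered the case where each file lies on a single data server, with parity servers as in RAID-4 and RAID-6. For two data servers and one XOR server they obtained the rate $(\frac12+\frac16\Delta)R_{MN}$, where $\Delta$ is the proportion of messages that their pairing leaves unmatched. Cheng, Zhang, Jiang and Wei [6] reduced this proportion by a finer pairing.

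These schemes use the same MN placement on every server. A user who holds a symbol of $A_i$ then holds the corresponding symbol of $B_i$, and can cancel that symbol of $A_i\oplus B_i$. Under the random placement of [2] the user can cancel only a fraction $\lambda^2$ of the parity symbols, so the parity server appears to lose much of its value. In this paper we ask how much is lost when the caches are not aligned.

In the systems below nothing is lost as $K\to\infty$, and often there is a gain. All our results concern uncoded placements. The lower bounds assume $N/L\ge K$, and the random schemes assume that the file length tends to infinity.

For three servers, independent caches achieve the loads
$$(R_A,R_B,R_P)=\frac{(1,1,c)}{1+c}\,R_\infty\qquad\text{for every } 0\le c\le\tfrac52$$
(Theorem 1). As $K\to\infty$, this gives the optimal delivery time when the parity link is $c$ times as fast as a data link. With aligned caches the time cannot fall below $\frac12R_{MN}$, whatever the delivery and however fast the parity link.

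Table I lists the results for more servers with equal links.

**Table I.** Peak rate divided by $R_{MN}$, for fixed $\lambda$ and $K\to\infty$.

| Storage | Schemes of [5], [6] | MN placement, best linear delivery (Thm. 4) | Unaligned caches (Thms. 2, 3) | Lower bound, any uncoded placement |
|---|---|---|---|---|
| RAID-4, $L\ge2$ | $(L-1)/L$ | $1/2$ | $1/2$ | $1/2$ |
| RAID-6, $L=2$ | $1/2$ | $2/5$ | $1/3$ | $1/3$ |
| RAID-6, $L=3$ | $\ge1/2$ | $3/7$ | $1/3$ | $1/3$ |
| RAID-6, $L\ge4$ | $\ge1/2$ | $L/(2L+1)$ | $<4/9$ | $1/3$ |
| MDS, $L=2$, $r\ge2$ | $2/(r+2)$ | $2/(r+3)$ | $1/(r+1)$ | $1/(r+1)$ |

Several tools come from earlier work. The random placement is that of [2], and the last column of Table I follows directly from [3], [4]. Lemma 5 uses the monomial chains of interference alignment [10], which were applied to storage repair in [11]. Lemma 7 describes a linear decoder by dual codewords, as Guruswami and Wootters [12] did for repair. Repair by a single receiver with side information is studied in [13].

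Section II gives the model and the basic lower bounds. Section III introduces the delivery method and applies it to three servers. Section IV treats more servers, and Section V concludes.

## II. Preliminaries

### A. System model

There are $n=L+r$ servers, with $L\ge2$ and $r\ge1$. Data server $j\in[L]=\{1,\dots,L\}$ stores the files $W_{j,1},\dots,W_{j,N/L}$, each consisting of $F$ symbols of $\mathbb F_q$. For a row $i$ and a position $f$, the tuple
$$(W_{1,i}[f],\dots,W_{L,i}[f])$$
is called a *stripe*. Each parity server stores one fixed linear combination of every stripe. The $n$ symbols stored for a stripe thus form a word of a linear *storage code*.

- In RAID-4 there is one parity server $P$, storing $\sum_jW_{j,i}$.
- In RAID-6 a second parity server $Q$ stores $\sum_j\alpha_jW_{j,i}$, where the $\alpha_j$ are distinct and nonzero.
- The *three-server system* is RAID-4 with $L=2$ and $q$ even. Its servers $A,B,P$ store $A_i$, $B_i$ and $A_i\oplus B_i$.

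Each user caches at most $MF$ symbols of the files, without coding, where $0<\lambda=M/N<1$. A placement is *aligned* if each user caches either all or none of each stripe. In the *independent placement*, each user caches a uniformly random set of $\lfloor\lambda F\rfloor$ symbols of each file, independently over users and files.

User $k$ then requests a file $W_{s_k,d_k}$. The placement and the requests are known to all parties. Each server broadcasts a function of its own content on its own link, and every user must decode without error. The delivery is *linear* if these functions are $\mathbb F_q$-linear.

The *load* $R_j$ is the largest number of symbols that server $j$ sends over all requests, divided by $F$. The *rate* is $R=\max_jR_j$. A random placement *achieves* given loads if it does so up to $o(1)$, with probability tending to one as $F\to\infty$ for fixed $K$ and $N$. We assume $N/L\ge K$ throughout, but only the lower bounds use this.

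### B. MN scheme and the schemes in [5], [6]

Let $t=K\lambda$ be an integer. The *MN placement* divides the positions into equal segments indexed by the $t$-subsets $\mathcal T$ of $[K]$. User $k$ caches segment $\mathcal T$ of every file when $k\in\mathcal T$. This placement is aligned. A single server sends one message for each $(t+1)$-subset $\mathcal S$, namely the sum over $k\in\mathcal S$ of segment $\mathcal S\setminus\{k\}$ of the file requested by $k$.

The three-server schemes of [5], [6] arrange the sets $\mathcal S$ in *effective pairs*, and serve each pair with one message from each server. Users cancel the unwanted parity segments by means of alignment.

We recall the single-server lower bound, with its proof, in the form that we need.

**Lemma 1** ([3], [4])**:** Suppose that a single server holds at least $K$ files, and that a fraction $\theta_m$ of its symbols is cached by exactly $m$ users. Then every delivery has rate at least
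$$\sum_m\theta_m\frac{K-m}{m+1}.\tag{2}$$
If $\sum_m m\theta_m\le K\lambda$, then (2) is at least $R_{MN}$.

*Proof.* Choose distinct requests and an ordering of the users uniformly at random. Call a symbol of the file requested by $k$ *new* if neither $k$ nor any earlier user caches it. Fix the values of all library symbols that are not new.

The cache of a user consists of fixed symbols and of new symbols requested by earlier users. So the transmission determines all the new symbols, one user after another, and its length is at least their number.

A given user precedes $m$ other given users with probability $1/(m+1)$. Hence the expected number of new symbols is $F$ times (2). The last claim holds because $(K-m)/(m+1)$ is convex and decreasing in $m$. ∎

**Corollary 1:** The following hold for every delivery.

1. For every placement there is a data server $s$ with $R_s+\sum_{j>L}R_j\ge R_{MN}$. In particular $R\ge R_{MN}/(r+1)$.
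2. Suppose the placement is aligned, and let $\theta_m$ be the fraction of stripes cached by exactly $m$ users. Then for every data server $s$, the sum $R_s+\sum_{j>L}R_j$ is at least (2), and hence at least $R_{MN}$.
3. Suppose the placement is aligned and every parity server stores $\sum_jW_{j,i}$. Then $R_s+R_{s'}\ge R_{MN}$ for any two data servers $s\ne s'$.

*Proof.* Set the files of all data servers other than $s$ to zero. Then $s$ and the parity servers act together as a single server. The condition $\sum_m m\theta_m\le K\lambda$ holds for the files of some $s$ by averaging, and for every $s$ if the placement is aligned. Lemma 1 gives 1) and 2).

For 3), take $W_{s',i}=-W_{s,i}$ for all $i$ and set the other files to zero. Only $s$ and $s'$ now have nonzero content. By alignment, each cache is determined by its symbols from server $s$, so Lemma 1 applies again. ∎

### C. Research motivation

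Statement 3) of Corollary 1 relies on alignment, which suggests that unaligned caches might evade it. To use such caches we must give the users sums in which no stripe contributes two symbols.

**Example 1:** Take three stripes $(A_a,B_a)$, $a=0,1,2$. Here and below, these subscripts label stripes rather than files. Let $A$ send $A_0\oplus A_1$, let $B$ send $B_1\oplus B_2$, and let $P$ send $A_1\oplus B_1$. Every user can compute
$$A_0\oplus B_1\qquad\text{and}\qquad A_1\oplus B_2.$$
One transmission from each server has produced two sums, as with an effective pair. But the symbols in each sum now belong to different stripes.

## III. Improved Scheme for Three Servers

### A. Frames

We first turn the idea of Example 1 into a method that applies to any storage code.

**Definition 1:** A *frame* consists of the following data.

- A finite set $\mathcal A$ of labels. Each label $a$ has a variable stripe $x_a=(x_{a,1},\dots,x_{a,L})$ and a weight $h(a)\in\{1,2\}$.
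- For each server $j\in[n]$, a list of $w_j$ *messages*. Each is a linear combination of the symbols that server $j$ would store for the stripes $x_a$.
- For each $s\in[L]$, a set $\mathcal A_s\subseteq\mathcal A$ with $g_1$ labels of weight 1 and $g_2$ labels of weight 2, partitioned into *$s$-blocks*. The sets $\mathcal A_s$ may overlap.
- For each $s$-block $\beta$, a list of $|\beta|$ linear combinations of the messages, called the *reads* of $\beta$.

Let $\mathcal B_s(a,j)$ be the set of $s$-blocks having a read in which $x_{a,j}$ has a nonzero coefficient. We require two conditions for every $s$.

- **(F1)** For each $s$-block $\beta$ and each $a\in\beta$ we have $\mathcal B_s(a,s)=\{\beta\}$. Moreover, the coefficients of the symbols $x_{a,s}$, $a\in\beta$, in the reads of $\beta$ form an invertible matrix.
- **(F2)** For each $a\in\mathcal A$, the sets $\mathcal B_s(a,1),\dots,\mathcal B_s(a,L)$ are pairwise disjoint, and each has at most $h(a)$ elements.

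The *gain* of the frame is $g=g_1+g_2$. The frame is *simple* if all weights are 1.

**Lemma 2:** Given a frame and $0<\delta<1$, define for $h=1,2$
$$p_h=1-(1-\delta)^h,\qquad f_h=\frac{\varphi\,\delta\,g_h}{1-p_h},\tag{3}$$
where $\varphi$ is chosen so that $f_1+f_2=1$. Divide the positions into two parts of sizes $f_1F$ and $f_2F$. Let each user cache a uniformly random fraction $p_h$ of part $h$ of each file, all choices being independent.

This placement has $\lambda=1-\varphi\delta g$, and with linear delivery it achieves the loads
$$R_j=\frac{w_j}{g}\cdot\frac{1-\lambda}{\delta}.$$
In particular, for a simple frame the independent placement achieves $R_j=(w_j/g)R_\infty$.

*Proof.* By (3), $1-\lambda=\sum_hf_h(1-p_h)=\varphi\delta g$. So it suffices to achieve $R_j=\varphi w_j$. For a simple frame we have $f_1=1$ and $\lambda=\delta$, which gives the last claim.

The *pattern* of a stripe is the set $T$ of pairs $(i,j)\in[K]\times[L]$ such that user $i$ caches its $j$th symbol. Put $\pi_h(T)=p_h^{|T|}(1-p_h)^{KL-|T|}$. With probability tending to one, part $h$ of each row contains
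$$f_h\pi_h(T)F+o(F)\tag{4}$$
stripes of pattern $T$, for all $h$ and $T$. Fix such a placement, and fix the requests.

*Scheduling.* The delivery has $\lfloor\varphi F\rfloor$ rounds, which we generate independently at random. In one round, each user $i$ marks each $s_i$-block independently with probability $\delta$. For a label $a$, put
$$T_0(a)=\{(i,j):\ \text{user } i\text{ has marked a block in }\mathcal B_{s_i}(a,j)\}.$$
By (F2), the $KL$ events $(i,j)\in T_0(a)$ are independent, and each has probability at most $p_{h(a)}$. Add each absent pair independently, with the probability needed to raise its total probability to $p_{h(a)}$. This gives a set $T(a)\supseteq T_0(a)$ with distribution $\pi_{h(a)}$.

For each label $a$ in a block that user $k$ has marked, user $k$ *orders* at $a$ a stripe from part $h(a)$ of row $d_k$ with pattern
$$T(a)\setminus\{(k,s_k)\}.$$

Let $a\in\mathcal A_{s_k}$ have weight $h$. By (F1), user $k$ marks the block of $a$ exactly when $(k,s_k)\in T_0(a)$. This event is independent of which other pairs belong to $T(a)$. So a given pattern $T$ with $(k,s_k)\notin T$ is ordered by $k$ at $a$ with probability $\delta\pi_h(T)/(1-p_h)$.

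Summing over labels and rounds, the expected number of orders of user $k$ for part $h$ and pattern $T$ is
$$\lfloor\varphi F\rfloor\,g_h\,\frac{\delta\,\pi_h(T)}{1-p_h}=f_h\pi_h(T)F+O(1).$$
By the law of large numbers, we can fix the rounds so that all these numbers agree with (4) up to $o(F)$.

Fill the orders of each user with distinct stripes while they last, and fill any remaining orders with the zero stripe. For each user, only $o(F)$ stripes with a missing requested symbol are left over. The data servers send these symbols uncoded.

*Transmission.* In each round, let $x_a$ be the sum of the stripes ordered at $a$, and let each server send its messages of the frame. It can compute them because the storage code is linear. Server $j$ sends $\varphi w_jF+o(F)$ symbols in total.

*Decoding.* Suppose that user $k$ has marked $\beta$, and that $x_{a,j}$ occurs in a read of $\beta$. Then $(k,j)\in T(a)$. So user $k$ caches the $j$th symbol of the stripe ordered at $a$ by any user $k'$, unless $(k,j)=(k',s_{k'})$.

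After the cached terms are removed, the reads of $\beta$ therefore contain only the $s_k$th symbols of stripes ordered by $k$ itself. By (F1), these are the stripes ordered at the labels of $\beta$, and the resulting system is invertible. Hence user $k$ recovers the requested symbol of every stripe that it has ordered. ∎

Several of our frames come from the following observation.

**Lemma 3:** Suppose that the messages determine a list of linear combinations of the $x_{a,j}$ with these properties:

- each $x_{a,j}$ occurs in at most one combination;
- two symbols in the same combination have different labels and different servers;
- for each $s$, exactly $g$ of the symbols $x_{a,s}$ occur.

Then the messages belong to a simple frame of gain $g$.

*Proof.* Let $\mathcal A_s$ consist of the labels $a$ for which $x_{a,s}$ occurs. Take singleton blocks, and let the read of the $s$-block $\{a\}$ be the combination containing $x_{a,s}$. By the second property, different $s$-blocks have different reads. Conditions (F1) and (F2) now follow from the first two properties. ∎

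Example 1 thus has $(w_A,w_B,w_P)=(1,1,1)$ and gain 2. Sending $A_0$ and $B_0$ directly gives $(w_A,w_B,w_P)=(1,1,0)$ and gain 1.

### B. A frame with seven labels

Take stripes $(A_a,B_a)$, $a=0,\dots,6$. For a set $I$ of labels, write $A_I=\bigoplus_{a\in I}A_a$, define $B_I$ in the same way, and put $P_I=A_I\oplus B_I$. The messages are as follows.

- Server $A$ sends $Y_1=A_{0134}$ and $Y_2=A_{1256}$.
- Server $B$ sends $Y_3=B_{1234}$ and $Y_4=B_{0256}$.
- Server $P$ sends $P_{34}$, $P_{56}$, $P_{0123456}$, $P_{02456}$ and $P_{01345}$.

Each parity term in Table II is one of the last three messages of $P$, possibly added to one of the first two.

**Table II.** The seven reads.

| Combination of messages | Value |
|---|---|
| $P_{01256}\oplus Y_2\oplus Y_4$ | $A_0\oplus B_1$ |
| $P_{0123456}\oplus Y_1\oplus Y_2\oplus Y_3\oplus Y_4$ | $A_1\oplus B_2$ |
| $P_{01234}\oplus Y_1\oplus Y_3$ | $A_2\oplus B_0$ |
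| $P_{02456}\oplus Y_1\oplus Y_2\oplus Y_4$ | $A_3\oplus B_4$ |
| $P_{02356}\oplus Y_1\oplus Y_2\oplus Y_4$ | $A_4\oplus B_3$ |
| $P_{01345}\oplus Y_1\oplus Y_3\oplus Y_4$ | $A_5\oplus B_6$ |
| $P_{01346}\oplus Y_1\oplus Y_3\oplus Y_4$ | $A_6\oplus B_5$ |

By Lemma 3, this is a simple frame with $(w_A,w_B,w_P)=(2,2,5)$ and gain 7.

**Theorem 1:** Consider the three-server system.

1. For every $K$ and every $0\le c\le\frac52$, the independent placement achieves
$$(R_A,R_B,R_P)=\frac{(1,1,c)}{1+c}\,R_\infty.$$
2. Every uncoded placement, with any delivery, has $\max\{R_A,R_B\}+R_P\ge R_{MN}$.
3. For every aligned placement, with any delivery, any two of $R_A,R_B,R_P$ have sum at least $R_{MN}$.

*Proof.* By Lemma 2, the independent placement achieves $(\frac27,\frac27,\frac57)R_\infty$ and $(1,1,0)R_\infty$. That proof uses only the pattern counts (4), so it applies to any fixed fraction of the positions. Use the first delivery on a fraction $\frac{7c}{5(1+c)}\le1$ of the positions and the second on the rest. This gives 1). Statements 2) and 3) are contained in Corollary 1. ∎

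The theorem has two consequences.

*Total load.* At $c=\frac52$ the loads sum to $\frac97R_\infty$, while aligned placements need at least $\frac32R_{MN}$. By (1), the independent placement is strictly better whenever $K\lambda>6$.

*Delivery time.* Suppose that the links have speeds $1,1,c$, so that the delivery takes time $\max\{R_A,R_B,R_P/c\}$. For $0<c\le\frac52$, statements 1) and 2) show that the independent placement is within a factor $1+\frac1{K\lambda}$ of the best uncoded placement. For $1<c\le\frac52$ and large $K$, it beats every aligned placement.

## IV. General Cases

### A. More data servers and more parity servers

By Corollary 1 and Lemma 2, a simple frame with one message per server and gain $r+1$ is asymptotically optimal. We construct such a frame in three cases.

**Lemma 4:** For every $L$, RAID-4 has a simple frame with all $w_j=1$ and gain 2.

*Proof.* Let $\mathcal A_s=\{(s,0),(s,1)\}$, with singleton blocks, and let $\mathcal A$ be the union of these sets. The messages are
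$$Y_P=\sum_{a\in\mathcal A}\sum_{j\in[L]}x_{a,j},\qquad Y_j=\sum_{a\ne(j,1)}x_{a,j}\quad(j\in[L]).$$
The read of $(s,0)$ is $Y_s$, and the read of $(s,1)$ is
$$Y_P-\sum_{j\in[L]}Y_j=\sum_{j\in[L]}x_{(j,1),j}.$$
Each of these two reads contains at most one symbol of each label, and no symbol occurs in both. This gives (F2). The first contains $x_{(s,0),s}$ and the second contains $x_{(s,1),s}$, which gives (F1). ∎

**Lemma 5:** If $L=2$ and the storage code is MDS, there is a simple frame with all $w_j=1$ and gain $r+1$.

*Proof.* For a stripe $(A,B)$, server $j$ stores $u_jA+v_jB$, where the $r+2$ pairs $(u_j,v_j)$ are pairwise linearly independent. Take the labels $0,\dots,r$, and put $A_{r+1}=B_{-1}=0$. Server $j$ sends
$$\sum_{a=0}^ru_j^{r-a}v_j^a\,(u_jA_a+v_jB_a)=\sum_{a=0}^{r+1}u_j^{r+1-a}v_j^a\,(A_a+B_{a-1}).$$
A homogeneous polynomial of degree $r+1$ in two variables is determined by its values at $r+2$ pairwise independent points. So the messages determine every sum $A_a+B_{a-1}$, and Lemma 3 applies. ∎

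**Lemma 6:** Every RAID-6 system with $L=3$ has a simple frame with all $w_j=1$ and gain 3.

*Proof.* Index the data servers by $\mathbb Z_3$, and define nonzero field elements
$$E_j=\alpha_{j+1}-\alpha_{j+2},\qquad z_{j+1}=\alpha_jE_j/E_{j+1}.$$
The vectors $(1,1,1)$, $(\alpha_j)$ and $(z_j)$ are all orthogonal to $(E_j)$, and the first two are independent. Hence $z_j=\kappa_0+\kappa\alpha_j$ for some $\kappa_0,\kappa$. It follows that $z_{j+1}-z_{j+2}=\kappa E_j$, and therefore
$$\alpha_j(z_{j+1}-z_{j+2})=z_{j+1}(z_{j+2}-z_j).\tag{5}$$

We can number the servers so that $\kappa\ne0$. Indeed, if $\kappa=0$ then $z_1=z_2$, which expands to
$$\frac{\alpha_0}{\alpha_1}+\frac{\alpha_1}{\alpha_2}+\frac{\alpha_2}{\alpha_0}=3.$$
If this also happens after servers 1 and 2 are interchanged, the reciprocals of these three ratios also sum to 3. The ratios have product 1, so they are then the roots of $(\zeta-1)^3$. This is impossible, since the $\alpha_j$ are distinct. With $\kappa\ne0$, the $z_j$ are distinct.

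Take three stripes $U,V,X$ and the messages
$$Y_P=\sum_j(U_j+X_j),\qquad Y_Q=\sum_j\alpha_j(V_j+X_j),$$
$$Y_j=z_{j+2}U_j+\alpha_jV_j+(z_j+\alpha_j)X_j\quad(j\in\mathbb Z_3).$$
For $b\in\mathbb Z_3$ we have
$$\begin{aligned}&z_bY_P+Y_Q-Y_b-Y_{b+1}-\frac{z_b}{z_{b+1}}Y_{b+2}\\&\quad=(z_b-z_{b+2})U_b+(z_b-z_{b+1})X_{b+1}+\alpha_{b+2}\Big(1-\frac{z_b}{z_{b+1}}\Big)V_{b+2},\end{aligned}$$
where the coefficient of $X_{b+2}$ vanishes by (5) with $j=b+2$. The three coefficients shown are nonzero, so Lemma 3 applies. ∎

Lemmas 2 and 4–6, together with Corollary 1, give the following result.

**Theorem 2:** Suppose that the storage is RAID-4, or an MDS code with $L=2$, or RAID-6 with $L=3$. Then for every $K$ the independent placement achieves
$$R=\frac{R_\infty}{r+1}=\Big(1+\frac1{K\lambda}\Big)\frac{R_{MN}}{r+1}$$
with linear delivery. No uncoded placement, with any delivery, has rate below $R_{MN}/(r+1)$.

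### B. Two parity servers and any number of data servers

For general $L$ we also use labels of weight 2. The users still fill their caches independently, but with different densities on two parts of each file.

**Theorem 3:** Suppose that two parity servers store $\sum_jW_{j,i}$ and $\sum_j\alpha_jW_{j,i}$, where the $\alpha_j$ are nonzero but not necessarily distinct. For all $L$, $K$ and $\lambda$, a random placement as in Lemma 2 achieves $R=\gamma(\lambda)R_\infty$ with linear delivery, where
$$\gamma(\lambda)=\frac{2+\lambda+\sqrt{(1-\lambda)(4-\lambda)}}9<\frac49.$$

*Proof.* Index the data servers by $\mathbb Z_L$. For $a\in\mathbb Z_L$, take stripes $U_a$ and $V_a$ of weight 1. For $a,s\in\mathbb Z_L$, take a stripe $X_a^s$ of weight 2. Only the $s$th symbol of $X^s_a$ is used, and we denote it by $X_{a,s}$.

Each server sends $L$ messages, one for each $a\in\mathbb Z_L$:
$$Y_{P,a}=\sum_jU_{a,j},\qquad Y_{Q,a}=\sum_j\alpha_jV_{a,j},\qquad Y_{j,a}=U_{a,j}+\alpha_jV_{a+j,j}+X_{a,j}.$$
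The $s$-block with index $a$ is $\{U_a,V_{a+s},X_a^s\}$. Its reads are
$$\begin{aligned}
Y_{P,a}-\sum_{j\ne s}Y_{j,a}&=U_{a,s}-\sum_{j\ne s}\big(\alpha_jV_{a+j,j}+X_{a,j}\big),\\
Y_{Q,a+s}-\sum_{j\ne s}Y_{j,a+s-j}&=\alpha_sV_{a+s,s}-\sum_{j\ne s}\big(U_{a+s-j,j}+X_{a+s-j,j}\big),\\
Y_{s,a}&=U_{a,s}+\alpha_sV_{a+s,s}+X_{a,s}.
\end{aligned}$$

Among the $s$-blocks, the symbols occur as follows.

- $U_{b,j}$ occurs only in block $b+j-s$.
- $V_{b,j}$ occurs only in block $b-j$.
- $X_{b,j}$ occurs only in blocks $b$ and $b+j-s$, which coincide when $j=s$.

In the first two cases, different values of $j$ give different blocks. In the third case, no other symbol of the stripe occurs. So (F2) holds. The matrix in (F1) is triangular with diagonal $1,\alpha_s,1$, so (F1) holds too.

We have $g_1=2L$ and $g_2=L$. Lemma 2 gives
$$\lambda=\frac{\delta(4-3\delta)}{3-2\delta},\qquad \frac R{R_\infty}=\frac\lambda{3\delta}=\frac{4-3\delta}{9-6\delta}<\frac49.$$
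For each $\lambda\in(0,1)$, the first equation has the solution
$$\delta=\frac{2+\lambda-\sqrt{(1-\lambda)(4-\lambda)}}3\in(0,1).$$
Substituting it gives $R/R_\infty=\gamma(\lambda)$. ∎

If every $\alpha_j$ equals 1, the second parity server is a copy of the first. By Corollary 1, aligned placements then have $R\ge\frac12R_{MN}$ under any delivery, while Theorem 3 gives $R<\frac49R_\infty$.

### C. The limit of aligned placements

It remains to compare these rates with aligned placements when the storage code is MDS. We call the storage *Reed–Solomon* if, over some extension field $\mathbb E$ of $\mathbb F_q$, the dual code is
$$\{(u_1G(\zeta_1),\dots,u_nG(\zeta_n)):\ G\in\mathbb E[\zeta],\ \deg G\le r-1\},\tag{6}$$
with distinct $\zeta_j$ and nonzero $u_j$. This covers RAID-4, RAID-6 and every MDS code with $L=2$. Indeed, an MDS code of dimension at most two is a generalized Reed–Solomon code over a large enough field, and so is its dual.

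**Lemma 7:** Suppose that the storage is Reed–Solomon, the placement is aligned and the delivery is linear. Let $\theta_m$ be the fraction of stripes cached by exactly $m$ users. Then for every integer $\tau\ge0$,
$$R\ge\frac L{2L+r-1}\cdot\frac1{\tau+1}\sum_{m\le\tau}\theta_m(K-m).$$

*Proof.* We build a space of polynomials from the messages and count its initial monomials.

Let the users request distinct files of server 1. Let $\mathcal D_k$ be the set of stripes in row $d_k$ that are cached by at most $\tau$ users and not by $k$. By averaging, we can choose the requests so that
$$\sum_k|\mathcal D_k|\ge F\sum_{m\le\tau}\theta_m(K-m).\tag{7}$$
Put $\Omega=\bigcup_k\mathcal D_k$, and set all other stripes to zero. Let $\mathcal C_k$ be the set of stripes of $\Omega$ cached by $k$. Each stripe of $\Omega$ lies in at most $\tau+1$ of the sets $\mathcal C_k\cup\mathcal D_k$.

*Step 1: the decoders.* The content of server $j$ is a vector $y_j$ indexed by $\Omega$. Each symbol that it sends is an inner product $\langle v,y_j\rangle$. Let $\mathcal V_j\subseteq\mathbb E^\Omega$ be the span of these vectors $v$, so that $\dim\mathcal V_j\le RF$. In (6) we may assume that $\zeta_1=0$ and $u_1=1$.

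Fix a user $k$, and let a bar denote the operation of setting the coordinates in $\mathcal C_k$ to zero. For $\omega\in\mathcal D_k$, the symbol $y_1[\omega]$ is determined by the received and cached symbols. All of these are linear functions of the library, so $y_1[\omega]$ is a linear combination of them. Thus there are $v_{\omega,j}\in\mathcal V_j$ such that
$$\sum_{j=1}^nu_j\langle v_{\omega,j},y_j\rangle-y_1[\omega]$$
depends only on the stripes in $\mathcal C_k$.

At each stripe outside $\mathcal C_k$, the $n$ coefficients of this expression must form a dual codeword. Let $\mathbf e_\omega$ be the unit vector at $\omega$. By (6), there is a vector polynomial $G_\omega\in\mathbb E^\Omega[\zeta]$ of degree at most $r-1$ with
$$G_\omega(0)=\bar v_{\omega,1}-\mathbf e_\omega,\qquad G_\omega(\zeta_j)=\bar v_{\omega,j}\quad(2\le j\le n).\tag{8}$$

*Step 2: a space of polynomials.* Define
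$$\mathcal P_0=\{I\in\mathbb E^\Omega[\zeta]:\ \deg I\le n-2,\ I(\zeta_j)\in\mathcal V_j\text{ for }2\le j\le n\},$$
$$\mathcal P=\mathcal P_0+\sum_{i=0}^{L-1}\zeta^i\mathcal V_1.$$
These spaces do not depend on $k$. By interpolation, $\dim\mathcal P_0=\sum_{j\ge2}\dim\mathcal V_j$. Hence
$$\dim\mathcal P\le(n-1+L)RF=(2L+r-1)RF.\tag{9}$$

For $\omega\in\mathcal D_k$ and $0\le i<L$, let $I_{\omega,i}\in\mathcal P_0$ be the polynomial with $I_{\omega,i}(\zeta_j)=\zeta_j^iv_{\omega,j}$ for $2\le j\le n$. Put
$$H_{\omega,i}=\zeta^iv_{\omega,1}-I_{\omega,i}\in\mathcal P.$$
The polynomial $\zeta^iG_\omega$ has degree at most $L+r-2=n-2$, and by (8) it agrees with $\bar I_{\omega,i}$ at $n-1$ points. So the two are equal, and
$$\bar H_{\omega,i}=\zeta^i(\bar v_{\omega,1}-G_\omega)=\zeta^i\mathbf e_\omega+(\text{terms of higher degree}).\tag{10}$$
By (10), the $H_{\omega,i}$ are linearly independent. They span a subspace $\mathcal P_k\subseteq\mathcal P$ of dimension $L|\mathcal D_k|$.

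*Step 3: counting.* Order the monomials $\zeta^i\mathbf e_\omega$ first by $i$ and then by a fixed order on $\Omega$. The *initial monomial* of a nonzero polynomial is the least monomial occurring in it. By Gaussian elimination, a space of dimension $d$ has exactly $d$ distinct initial monomials.

Let $H$ be a nontrivial combination of the $H_{\omega,i}$, and let $i_0$ be the least index $i$ used. By (10), $\bar H$ has no terms of degree below $i_0$, and its coefficient of $\zeta^{i_0}$ is nonzero and supported on $\mathcal D_k$. So the lowest nonzero coefficient of $H$ is supported on $\mathcal C_k\cup\mathcal D_k$.

It follows that at least $L|\mathcal D_k|$ of the initial monomials of $\mathcal P$ have their stripe in $\mathcal C_k\cup\mathcal D_k$. Summing over $k$ counts each initial monomial at most $\tau+1$ times, so
$$L\sum_k|\mathcal D_k|\le(\tau+1)\dim\mathcal P.$$
Together with (7) and (9), this proves the lemma. ∎

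**Theorem 4:** For Reed–Solomon storage and integer $t=K\lambda$, the least rate of the MN placement under linear delivery is
$$R=\frac L{2L+r-1}\,R_{MN}.$$

*Proof.* The lower bound is Lemma 7 with $\tau=t$ and $\theta_t=1$.

For the scheme, cut every segment into $L+(n-1)=2L+r-1$ equal pieces. User $k$ assigns the first $L$ pieces to server $s_k$. It arranges the other $n-1$ servers in a cycle, and assigns piece $L+m$ to the $L$ consecutive servers beginning with the $m$th. Every server is then assigned exactly $L$ pieces. The code is MDS, so the symbols stored in the assigned pieces determine the requested segment.

Let $y_{j,k,\mathcal T}$ be the vector of symbols that server $j$ stores for row $d_k$ in the pieces of segment $\mathcal T$ assigned to it by $k$. For every $(t+1)$-subset $\mathcal S$ of users, server $j$ sends
$$\sum_{k\in\mathcal S}y_{j,k,\mathcal S\setminus\{k\}}.$$
A user in $\mathcal S$ caches all the stripes involved in the other users' terms, and so recovers its own term from each server. Each server sends $\binom K{t+1}$ messages, each of length $\frac L{2L+r-1}$ of a segment. ∎

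For $r=1$ the rate is $\frac12R_{MN}$ for every $t$, so the unpaired messages of [5], [6] can be avoided by halving the segments. For $r\ge2$ we obtain the following comparison.

**Corollary 2:** Fix $\lambda\in(0,1)$.

1. Consider any RAID-6 system. For all large $K$ with $K\lambda$ an integer, an unaligned placement with linear delivery has a smaller rate than the MN placement with any linear delivery. For $L=2,3$ it suffices that $K\lambda\ge6$.
2. Consider Reed–Solomon storage with $r\ge2$. There is an $\varepsilon>0$ such that, for all large $K$, every aligned placement with linear delivery has $R\ge(1+\varepsilon)R_\infty/(r+1)$. In particular, such schemes do not attain the rate of Theorem 2 when $r\ge2$.

*Proof.* For 1), the MN placement has rate $\frac L{2L+1}R_{MN}$. When $L=2,3$ and $K\lambda\ge6$, Theorem 2 gives at most $\frac7{18}R_{MN}<\frac25R_{MN}$. When $L\ge4$, we have $\gamma(\lambda)<\frac49\le\frac L{2L+1}$, and $R_{MN}\to R_\infty$ as $K\to\infty$.

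If 2) fails, there is a sequence of aligned schemes with linear delivery for which $K\to\infty$ and $(r+1)R\le R_\infty+o(1)$. Let $\xi$ be the random variable that equals $(m+1)/(K+1)$ with probability $\theta_m$. The cache size gives $\mathrm E[\xi]\le\lambda+o(1)$. Since $(K-m)/(m+1)=1/\xi-1$, statement 2) of Corollary 1 gives $\mathrm E[1/\xi]\le1/\lambda+o(1)$. As $\xi\le1$,
$$\mathrm E[(\xi-\lambda)^2]\le\mathrm E\Big[\frac{(\xi-\lambda)^2}\xi\Big]=\mathrm E[\xi]-2\lambda+\lambda^2\,\mathrm E[1/\xi]\le o(1).$$
Thus $\xi\to\lambda$ in probability. Apply Lemma 7 with $\tau=\lfloor(\lambda+\eta)K\rfloor$, and then let $\eta\downarrow0$. We get
$$\liminf R\ge\frac L{2L+r-1}\,R_\infty.$$
This exceeds $R_\infty/(r+1)$, because $L(r+1)-(2L+r-1)=(L-1)(r-1)>0$. We have reached a contradiction. ∎

The lower bounds of this subsection require linearity over the field of the storage code. They do not cover nonlinear deliveries, or deliveries that are linear only over a subfield, as in the repair schemes of [12]. The lower bounds in Theorems 1 and 2 have no such restriction.

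## V. Conclusion

We have shown that a parity server can be used fully without aligning the caches. For long files and $K\to\infty$, independent random caches attain the best rate of any uncoded placement for RAID-4, for RAID-6 with two or three data servers, and for two data servers with any number of MDS parity servers. In the three-server system they lower the sum of the loads from at least $\frac32$ to $\frac97$ times the single-server rate. We have also found the exact rate of the MN placement for Reed–Solomon storage under linear delivery, and shown that for large $K$ it can be beaten in every RAID-6 system.

Three questions remain open.

- For RAID-6 with $L\ge4$, our bounds place the best limiting rate of an uncoded placement between $\frac13R_\infty$ and $\gamma(\lambda)R_\infty$. We do not know its value.
- We do not know whether the range $c\le\frac52$ in Theorem 1 can be extended, or whether the sum $\frac97$ can be lowered.
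- Our delivery matches stripes by their exact patterns, of which there are $2^{KL}$, so it needs very long files. It would be useful to obtain the same gains with moderate file lengths.
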